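\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bx}{\mathbf x}
\newcommand{\bs}{\mathbf s}
\newcommand{\bt}{\bm\theta}
\newcommand{\bG}{\mathbf G}
\newcommand{\mP}{\mathcal P}
\newcommand{\mU}{\mathcal U}
\newcommand{\mV}{\mathcal V}
\newcommand{\mW}{\mathcal W}
\newcommand{\mG}{\mathcal G}
\newcommand{\mH}{\mathcal H}
\newcommand{\mO}{\mathcal O}
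\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}

\title{Optimal Dimension-Independent Rates of Kernel/GP Methods\\ for Nonlinear PDEs with Infinitely Many Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that minimum-norm kernel collocation at independent uniform points breaks the curse of dimensionality for stable, nonlinear elliptic PDEs with countably many parameters. This answers a question of Batlle, Chen, Hosseini, Owhadi and Stuart. Suppose that the solution is holomorphic in the parameters with values in $H^{2+s}(\Omega)$, $\Omega\subset\R^d$, and that the influence of the $j$-th parameter decays like $j^{-a}$. Then $N$ scalar collocation conditions give a root mean square error $N^{-r^\star+o(1)}$, where $r^\star=\min\{s/d,\,a-1/2\}$, and a uniform error $N^{1/2-r^\star+o(1)}$ when $r^\star>1/2$. These are the exponents of sparse polynomial approximation, and no algorithm based on point evaluations improves them. One sequence of kernels, Mat\'ern in space and Gaussian in the parameters, attains them for all $a$ and $s$, without PDE solves and although the solution need not lie in the native space. Its lengthscales shrink with $N$, by a power of $\log N$ for each target order. Some shrinking is necessary: for a one-dimensional Darcy problem, no fixed choice of Gaussian lengthscales gives any algebraic rate.
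\end{abstract}

\section{Introduction}\label{sec:intro}

Kernel and Gaussian process (GP) solvers approximate the solution of a PDE by the element of least norm in a reproducing kernel Hilbert space (RKHS) that satisfies the equation at finitely many points \cite{CHOS}. Batlle, Chen, Hosseini, Owhadi and Stuart \cite{BCHOS} extended this approach to parametric PDEs by scattering the points in the product of the physical and parameter domains. Their error bounds are powers of the fill distance, so the resulting exponent is divided by $d+p$, where $p$ is the number of parameters.

Sparse polynomial methods do not pay this price. If the $j$-th term of an affine diffusion coefficient has size $j^{-a}$, the algorithm of Chkifa, Cohen, DeVore and Schwab \cite{CCDS} converges uniformly at every rate below $a-1$ in the number of PDE solves, even for $p=\infty$. The experiments of \cite[Sec.~4.2]{BCHOS} show that a Gaussian kernel benefits from lengthscales that follow this decay. The authors leave open whether their general-purpose solver can reach the dimension-independent rates of \cite{CCDS}.

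The purpose of this article is to settle that question. There are two obstacles. For $p=\infty$ the fill distance decays at best logarithmically. In addition, solutions of parametric PDEs have complex singularities, which exclude them from every Gaussian RKHS. We summarize the results in Section~\ref{sec:contrib}, discuss earlier work in Section~\ref{sec:lit}, and give an outline in Section~\ref{sec:outline}.

\subsection{Our Contributions}\label{sec:contrib}

We study second order problems of the form
\begin{equation}\label{pde}
\left\{\begin{aligned}
\mP(u^\star)(\bx,\bt)&=f(\bx,\bt), &&(\bx,\bt)\in\Omega\times\Theta,\\
u^\star(\bx,\bt)&=0, &&(\bx,\bt)\in\partial\Omega\times\Theta,
\end{aligned}\right.
\qquad \Theta=[-1,1]^{\N},
\end{equation}
where $\mP$ acts in $\bx$ and is Lipschitz, uniformly elliptic and stable. It may be fully nonlinear. Let $u^\dagger$ be the estimator of \cite{BCHOS} built on $M$ independent uniform interior points. Our contributions are as follows.

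\begin{enumerate}
\item We prove an oracle inequality (Theorem~\ref{thm:oracle}). For a Gaussian kernel with lengthscales proportional to $j^k$ and RKHS $\mU$, it states that
\[
\|u^\dagger-u^\star\|_{L^2(\Theta;H^2)}\le M^{o(1)}\inf_v\big(\|u^\star-v\|_{L^2(\Theta;H^2)}+M^{-k}\|v\|_\mU\big)
\]
with high probability, where $v\in\mU$ satisfies the boundary condition. We need neither $u^\star\in\mU$ nor stability of $\mP$ in higher order norms, both of which are assumed in \cite{BCHOS}.

\item For holomorphic solutions we obtain every rate below $r^\star=\min\{s/d,a-1/2\}$ in $L^2(\Theta;H^2)$, and below $r^\star-1/2$ in $L^\infty(\Theta;C^2)$ (Theorem~\ref{thm:main}). For spatially smooth problems, including the one in \cite[Sec.~4.2]{BCHOS}, the uniform exponent is the exponent $a-1$ of \cite{CCDS}. It now refers to scalar evaluations of the equation instead of PDE solves. A single sequence of kernels works for all problems (Corollary~\ref{cor:universal}), and both exponents are optimal (Proposition~\ref{prop:lower}).

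\item We show that the answer is negative if the Gaussian kernel is held fixed (Theorem~\ref{thm:fixed}). For a linear Darcy problem with $d=1$, no sequence of lengthscales that is independent of $M$ yields an algebraic rate. For lengthscales proportional to $j^k$, shrinking by a factor $o(\sqrt{\log M})$ still gives no algebraic rate, whereas a factor $(\log M)^{k-o(1)}$ gives the optimal one.
\end{enumerate}

\subsection{Relevant Literature}\label{sec:lit}

\subsubsection{Kernel and Gaussian Process Solvers for PDEs}
The solver is that of \cite{CHOS,BCHOS}. We also take from \cite{BCHOS} the plan of combining PDE stability, a sampling inequality and the minimum norm property. Greedy point selection is analyzed for linear parametric problems in \cite{HWS} and for nonlinear problems in \cite{BEH}. These works concern finitely many variables and solutions in the RKHS. Estimates outside the RKHS for Sobolev kernels in finite dimensions go back to \cite{NWW}. Random collocation with a sparsity prior is studied for linear high-dimensional equations in \cite{BDKW}.

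\subsubsection{Parametric PDEs}
Dimension-independent polynomial rates were established in \cite{CDS,CCDS} and extended to nonlinear equations through holomorphy in \cite{CCS}. Fully discrete multilevel rates appear in \cite{CDS,ZDS}. Lower bounds, and nearly optimal recovery from independent samples of the solution, are proved in \cite{ADM1,ADM2}. Kernel surrogates fitted to computed solutions are studied in \cite{GR,KWR}, and with dimension-independent rates for periodic models on lattices in \cite{KKKNS}. The recent article \cite{AHRS} treats kernel regression of solution samples for finitely many parameters. It uses Szeg\H{o} kernels and points out that even $(1-c\theta)^{-1}$ is outside the Gaussian RKHS. All of these sampling methods require a separate PDE solver.

\subsubsection{Kernel Approximation in High Dimensions}
For functions inside an anisotropic Gaussian RKHS, dimension-independent rates are due to \cite{FHW}. Our proofs adapt several ideas from statistics and sampling theory. Random points are nearly optimal for $L^2$ recovery \cite{KU}, and sup-norm embeddings of interpolation spaces control misspecified regression \cite{FS}. Many weak features make an interpolant behave like a ridge estimator \cite{LR,BLLT}. Logarithmic rescaling adapts the Gaussian kernel to analytic functions of finitely many variables \cite{VZ}. Here these effects must be quantified with matching exponents, in infinitely many variables and under nonlinear constraints.

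\subsection{Outline of the Article}\label{sec:outline}
Section~\ref{sec:method} describes the equations and the solver. The upper bounds are proved in Section~\ref{sec:error} and the lower bounds in Section~\ref{sec:lower}. We conclude in Section~\ref{sec:concl}. Two auxiliary inequalities are proved in Appendices~\ref{app:agmon} and~\ref{app:sampling}.

\section{Kernel Methods for PDEs with Infinitely Many Parameters}\label{sec:method}

\subsection{The Class of Equations}
Let $\Omega\subset\R^d$ be a bounded domain with smooth boundary. We write $\Upsilon=\Omega\times\Theta$, $\partial\Upsilon=\partial\Omega\times\Theta$ and $\bs=(\bx,\bt)$. All of these sets carry their uniform probability measures. Let $Du=(u,\nabla_\bx u,\nabla^2_\bx u)\in\R^Q$ and $\mP(u)(\bs)=P(\bs,Du(\bs))$, where $P$ and $f$ are Borel functions. Errors are measured in the norms
\[
\|u\|_\mV=\|Du\|_{L^2(\Upsilon)},\qquad \|u\|_\mW=\sup_{\bt\in\Theta}\|u(\cdot,\bt)\|_{C^2(\overline\Omega)},
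\]
so that $\mV=L^2(\Theta;H^2(\Omega))$.

\begin{assumption}\label{ass:pde}
Problem \eqref{pde} has a solution $u^\star\in\mV$, in the almost everywhere sense, and for some $L\ge1$ the following conditions hold.
\begin{enumerate}[label=(A\arabic*)]
\item \emph{(Lipschitz continuity)} $|P(\bs,z)-P(\bs,z')|\le L|z-z'|$ for all $\bs,z,z'$.
\item \emph{(Ellipticity)} $P(\bs,z)-P(\bs,z+(0,0,Y))\ge L^{-1}\tr Y$ for all $\bs,z$ and all matrices $Y\succeq0$.
\item \emph{(Stability)} For all $\bt$ and all $u_1,u_2\in H^2(\Omega)\cap H^1_0(\Omega)$,
\[
\|Du_1-Du_2\|_{L^2(\Omega)}\le L\,\|P(\cdot,\bt,Du_1)-P(\cdot,\bt,Du_2)\|_{L^2(\Omega)} .
\]
\end{enumerate}
\end{assumption}

\begin{example}[Nonlinear Darcy flow]\label{ex:darcy}
Let $\mP(u)=-\Div(A\nabla u)+\tau(u)$ and $f\in L^2(\Omega)$, with $\tau$ nondecreasing and Lipschitz. Let $\sum_j\|\psi_j\|_{C^1}<\infty$, and take either $A=\exp(\sum_j\theta_j\psi_j)$ or $A=\psi_0+\sum_j\theta_j\psi_j\ge c>0$. Conditions (A1) and (A2) are immediate, and a solution exists by monotonicity. The difference $w=u_1-u_2$ solves $-\Div(A\nabla w)+bw=\mP(u_1)-\mP(u_2)$ with $0\le b\le\mathrm{Lip}(\tau)$. The energy estimate and $H^2$ regularity give (A3).
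\end{example}

\subsection{The Kernel and the Collocation Problem}
Fix $k>1$ and put $\sigma=2+kd$. Let $\kappa$ be a Mat\'ern kernel whose RKHS on $\Omega$ is $H^\sigma(\Omega)$. We use the RKHS norm on that space. For $M\ge16$ define
\begin{equation}\label{kernel}
K(\bs,\bs')=\kappa(\bx,\bx')\,G(\bt,\bt'),\qquad
G(\bt,\bt')=\exp\Big(-\frac12\sum_{j\ge1}\gamma_j^2(\theta_j-\theta_j')^2\Big),
\end{equation}
with the inverse lengthscales
\begin{equation}\label{scales}
\gamma_j=(J/j)^k,\qquad J=\Big\lceil\frac{\log M}{(\log\log M)^2}\Big\rceil .
\end{equation}
The RKHS of $K$ is $\mU=H^\sigma(\Omega)\otimes\mG$, where $\mG$ is the RKHS of $G$. Let $\mU_0$ be the subspace of functions that vanish on $\partial\Upsilon$.

Draw independent uniform points $\bs_m=(\bx_m,\bt_m)\in\Upsilon$, $m\le M$, and $\bs^\partial_m\in\partial\Upsilon$, $m\le M_\partial$. Here
\[
M_\partial=\lceil M^{1+\mu}\rceil,\qquad \mu=0\ \text{ if } d=1,\qquad \mu=\frac{3}{2kd}\ \text{ if } d\ge2 .
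\]
Following \cite{BCHOS}, we let $u^\dagger$ be any solution of
\begin{equation}\label{opt}
\left\{\begin{aligned}
\minimize_{u\in\mU}\quad&\|u\|_\mU\\
\text{s.t.}\quad&\mP(u)(\bs_m)=f(\bs_m), &&m=1,\dots,M,\\
&u(\bs_m^\partial)=0, &&m=1,\dots,M_\partial .
\end{aligned}\right.
\end{equation}
The constraints are continuous functions of finitely many bounded functionals. Hence the feasible set is weakly closed, and a minimizer exists whenever that set is nonempty. The representer theorem \cite{CHOS} makes \eqref{opt} finite dimensional. For linear $\mP$ it amounts to one linear system.

We write $|g|_M^2=M^{-1}\sum_{m\le M}g(\bs_m)^2$. Multi-indices $\nu$ are always finitely supported. Constants $c,C>0$ may change from line to line. They depend on $\Omega,\kappa,k,L$ and on the fixed exponents and radii in each statement, but not on $M$. The symbol $\omega_M$ denotes any factor of the form $\exp(CJ\log J)$, so that $\omega_M=M^{o(1)}$. Such factors will arise from the bounds
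\begin{equation}\label{products}
\prod_{j\le J}CJ^{C}\le\omega_M,\qquad \prod_{j>J}\big(1+C(J/j)^q\big)\le e^{CJ/(q-1)}\le\omega_M\quad(q>1).
\end{equation}

\section{Error Analyses}\label{sec:error}
In Section~\ref{sec:oracle} we bound the error of \eqref{opt} by an approximation error, without any regularity assumption. Section~\ref{sec:holo} estimates that approximation error for holomorphic solutions, and Section~\ref{sec:rates} combines the two.

\subsection{An Oracle Inequality for Nonlinear Collocation}\label{sec:oracle}
When $u^\star\notin\mU$, we cannot use $u^\star$ as a competitor in \eqref{opt}. The next lemma supplies a replacement. It uses the parameters with index of order $M$ to correct each residual separately.

\begin{lemma}\label{lem:feasible}
Suppose (A1) and (A2) hold and $M$ is sufficiently large. With probability at least $1-M^{-2}$, for every $v\in\mU_0$ there is a feasible point $u$ of \eqref{opt} with
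\[
\|u-v\|_\mU\le CM^k\,|\mP(v)-f|_M .
\]
\end{lemma}

\begin{proof}
We first show that $\bG=(G(\bt_m,\bt_l))_{m,l\le M}$ satisfies
\begin{equation}\label{gram}
\bG\succeq cM^{1-2k}I
\end{equation}
with the stated probability. Let $n=C_0M$ with an absolute integer $C_0$, and let $Z$ be the $M\times n$ matrix of coordinates $\theta_{m,j}$, $n<j\le2n$. Its entries are independent, centered and bounded, with variance $1/3$. By \cite[Thm.~4.6.1]{Ver}, its smallest singular value is at least $\sqrt{n/3}-C\sqrt M$ with probability at least $1-2e^{-M}$, where $C$ is absolute. For $C_0$ large this gives $ZZ^T\succeq(n/12)I$.

Let $\bG_1$ be the kernel matrix formed with the coordinates $n<j\le 2n$ only. Expand $\exp(\sum_j\gamma_j^2\theta_j\theta_j')$ in powers of the sum. Every term is a positive semidefinite kernel, and keeping the linear one gives
\[
\bG_1\succeq\gamma_{2n}^2\,\Lambda ZZ^T\Lambda,\qquad \Lambda=\mathrm{diag}\Big(\exp\Big(-\frac12\sum_{n<j\le2n}\gamma_j^2\theta_{m,j}^2\Big)\Big).
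\]
For large $M$ we have $n\gamma_n^2\le1$, so $\bG_1\succeq cM^{1-2k}I$. The matrix $\bG$ is the entrywise product of $\bG_1$ with a positive semidefinite matrix that has unit diagonal. The Schur product theorem yields \eqref{gram}.

Next, there is $c_1>0$ such that each $\bx\in\Omega$ admits $w_\bx\in H^\sigma\cap H^1_0$ with
\[
\|w_\bx\|_{H^\sigma}\le C,\qquad Dw_\bx(\bx)=(0,0,Y)+z_0,\qquad Y\succeq0,\quad\tr Y\ge c_1,\quad|z_0|\le\frac{c_1}{2L^2}.
\]
Indeed, let $\phi$ be smooth and positive in $\Omega$, with $\phi=0$ and $\nabla\phi\ne0$ on $\partial\Omega$. If $\phi(\bx)$ is below a small threshold, take $w_\bx=\phi^2$, for which $Y=2\nabla\phi\nabla\phi^T$ and $|z_0|\le C\phi(\bx)$. For the remaining points take $|\cdot-\bx|^2$ times a fixed cutoff function.

By (A1) and (A2), the continuous function $t\mapsto P(\bs_m,Dv(\bs_m)+tDw_{\bx_m}(\bx_m))$ has all difference quotients at most $-c_1/(2L)$. It therefore equals $f(\bs_m)$ at some $t_m$ with $|t_m|\le C|\mP(v)(\bs_m)-f(\bs_m)|$. Let $\chi_m=\sum_l(\bG^{-1})_{ml}G(\cdot,\bt_l)$. Then $\chi_m(\bt_l)=\delta_{ml}$, and the Gram matrix of the $\chi_m$ in $\mG$ is $\bG^{-1}$. Since $\mP$ contains no derivatives in $\bt$, the function
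\[
u=v+\sum_{m\le M}t_m\,w_{\bx_m}\otimes\chi_m\in\mU_0
\]
is feasible. Finally, $\|u-v\|_\mU^2\le C\|\bG^{-1}\|\sum_mt_m^2\le CM^{2k}|\mP(v)-f|_M^2$.
\end{proof}

The cost $M^k$ in this lemma is offset by a gain $M^{-k+o(1)}$ in the sampling inequality. This leads to our first main result.

\begin{theorem}\label{thm:oracle}
Suppose Assumption~\ref{ass:pde} holds and let $\eta\in(0,1)$. There is $M_0=M_0(\Omega,\kappa,k,L,\eta)$ with the following property. Let $M\ge M_0$, $\delta\in(0,1)$ and $v\in\mU_0$, and put
\[
E=\delta^{-1/2}\big(\|u^\star-v\|_\mV+M^{-k}\|v\|_\mU\big).
\]
With probability at least $1-\delta-1/M$, problem \eqref{opt} has a minimizer, and every minimizer satisfies
\[
\|u^\dagger-u^\star\|_\mV\le M^\eta E,\qquad \|u^\dagger-v\|_\mW\le M^{1/2+\eta}E .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the norm of the minimizer.} By (A1) and Markov's inequality, $|\mP(v)-f|_M\le LE$ with probability at least $1-\delta$. On the event of Lemma~\ref{lem:feasible}, minimizers exist and
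\begin{equation}\label{key}
|\mP(u^\dagger)-f|_M+M^{-k}\|u^\dagger\|_\mU\le C\big(|\mP(v)-f|_M+M^{-k}\|v\|_\mU\big).
\end{equation}
Thus $w=u^\dagger-v$ satisfies
\begin{equation}\label{apriori}
\|w\|_\mU\le CM^kE,\qquad|\mP(v+w)-\mP(v)|_M\le CE .
\end{equation}
We may assume $E>0$. Put $k'=k-\eta/2$ and $\varepsilon=M^{-k'}$. Choose $\vartheta\in(\frac1{2k},\frac1{2k'})$ with $k\vartheta<1/2+\eta/4$.

\emph{Step 2: the interior residual.} Equip $\mU$ with the Hilbert norm $\|h\|_\varepsilon^2=\|h\|_\mV^2+\varepsilon^2\|h\|_\mU^2$. Proposition~\ref{prop:agmon} gives $|Dh(\bs)|^2\le\omega_MM^{2k'\vartheta}\|h\|_\varepsilon^2$ for all $h$ and $\bs$. Apply Proposition~\ref{prop:sampling} with
\[
T(\bs)h=Dh(\bs),\qquad \Phi(\bs,z)=P(\bs,Dv(\bs)+z)-P(\bs,Dv(\bs)),
\]
for each of the deterministic radii $2^iE$, $0\le i\le C\log M$. By \eqref{apriori}, one of these radii lies between $\|w\|_\varepsilon$ and $2\|w\|_\varepsilon+E$. Since $2k'\vartheta<1$, we obtain
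\begin{equation}\label{interior}
\|\mP(u^\dagger)-\mP(v)\|_{L^2(\Upsilon)}\le CE+o(1)\|w\|_\varepsilon
\end{equation}
outside an event of probability $CM^{-2}\log M$. The $o(1)$ term depends only on $\Omega,\kappa,k,L,\eta$ and $M$.

\emph{Step 3: the boundary values.} Put $\varepsilon_\partial=M_\partial^{-k'}$ and use the Hilbert norm with square $\|h\|^2_{L^2(\partial\Upsilon)}+\varepsilon_\partial^2\|h\|_\mU^2$. Apply the same two propositions to the boundary points, with $T(\bs)h=h(\bs)$, $\Phi(\bs,z)=z$ and radius one. The function $w$ vanishes at these points. By homogeneity, with probability at least $1-M^{-2}$,
\[
\|w\|^2_{L^2(\partial\Upsilon)}\le\tfrac12\big(\|w\|^2_{L^2(\partial\Upsilon)}+\varepsilon_\partial^2\|w\|_\mU^2\big),
\quad\text{that is,}\quad\|w\|_{L^2(\partial\Upsilon)}\le\varepsilon_\partial\|w\|_\mU .
\]
Let $\mH w$ be the harmonic function in $\bx$ with the same trace as $w$. Since $G(\bt,\bt)=1$, we have $\|w(\cdot,\bt)\|_{H^\sigma}\le\|w\|_\mU$. For $d\ge2$, interpolation between $L^2(\partial\Omega)$ and $H^{\sigma-1/2}(\partial\Omega)$ gives
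\begin{equation}\label{boundary}
\|\mH w\|_\mV\le C\|w\|_{L^2(\Theta;H^{3/2}(\partial\Omega))}\le C\varepsilon_\partial^{1/(1+\mu)}\|w\|_\mU\le C\varepsilon\|w\|_\mU ,
\end{equation}
because $1-\frac{3/2}{\sigma-1/2}=\frac1{1+\mu}$. For $d=1$ the boundary has two points, and the same conclusion is immediate.

\emph{Step 4: stability.} Both $u^\dagger-\mH w$ and $v$ have zero trace. By (A3) and (A1),
\[
\|w\|_\mV\le(1+L^2)\|\mH w\|_\mV+L\|\mP(u^\dagger)-\mP(v)\|_{L^2(\Upsilon)} .
\]
Insert \eqref{interior} and \eqref{boundary}, and absorb the term $o(1)\|w\|_\mV$. With \eqref{apriori} this gives $\|w\|_\mV\le CE+C\varepsilon\|w\|_\mU\le CM^{\eta/2}E$, which proves the first bound. Proposition~\ref{prop:agmon} then gives $\|w\|_\mW\le\omega_MM^{\eta/2+k\vartheta}E$, which proves the second. For large $M$ the exceptional probabilities add up to at most $\delta+1/M$.
\end{proof}

\subsection{The Case of Holomorphic Solutions}\label{sec:holo}
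For $a>1$ let $\ell^1_a$ be the complex Banach space with norm $\sum_jj^{-a}|z_j|$. It contains $\Theta$ as a compact subset. We use the following form of the holomorphy condition of \cite{CCS}.

\begin{assumption}\label{ass:holo}
There are $a>1$ and $s,\varrho,B>0$ such that $\bt\mapsto u^\star(\cdot,\bt)$ extends to a holomorphic map from
\[
\mO=\Big\{z\in\ell^1_a:\ \sum_jj^{-a}\dist(z_j,[-1,1])<\varrho\Big\}
\]
to the complexification of $H^{2+s}(\Omega)\cap H^1_0(\Omega)$, with norm at most $B$. We set
\[
r^\star=\min\{s/d,\ a-1/2\}.
\]
\end{assumption}

\begin{proposition}\label{prop:approx}
Suppose Assumption~\ref{ass:holo} holds, $k\ge a$ and $0<r<r^\star$. For all sufficiently large $M$ there is $v\in\mU_0$ with
\[
\|u^\star-v\|_\mV+M^{-k}\|v\|_\mU\le B\omega_MM^{-r}.
\]
If $0<r'<r-1/2$, then the same $v$ satisfies $\|u^\star-v\|_\mW\le B\omega_MM^{-r'}$.
\end{proposition}

\begin{proof}
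Put $\beta=r/k<1$ and $q=2(a-r)>1$, and let $X$ be the complex space $H^{2+rd}(\Omega)\cap H^1_0(\Omega)$. Statements involving $r'$ concern only the case $r>1/2$, in which $X\subset C^2(\overline\Omega)$. Since $a>1$, the quantity $e^{-cJ^a}$ decays faster than every power of $M$. In this proof we split $\bt=(\bt',\bt'')$ into the coordinates $j\le J$ and $j>J$. Accordingly $G=G'G''$ and $\mG=\mG'\otimes\mG''$.

\emph{Step 1: the spatial variable.} There are bounded linear maps $\Pi_t:X\to H^\sigma\cap H_0^1$, $t>0$, with
\begin{equation}\label{smooth}
\|h-\Pi_th\|_{H^2}+t\|\Pi_th\|_{H^\sigma}\le Ct^\beta\|h\|_X,\qquad\|h-\Pi_th\|_{C^2}\le Ct^{r'/k}\|h\|_X .
\end{equation}
For $t\ge1$ take $\Pi_t=0$. For $t<1$, extend $h$ to $\R^d$, remove the frequencies above $t^{-1/(kd)}$, restrict to $\Omega$, and apply $I-\mH$. The last operator fixes $h$ and is bounded on every Sobolev space of order at least two. This gives \eqref{smooth}, where the second bound uses $H^{2+(r-r')d}\subset C^2$.

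\emph{Step 2: the coordinates $j>J$.} Put $\alpha_j=J/j$ and $n=\lfloor\varrho J^a/2\rfloor$. In this step all indices satisfy $j>J$. Fix $z'\in\mathbb C^J$ with
\begin{equation}\label{head}
\sum_{i\le J}i^{-a}\dist(z_i',[-1,1])<\varrho/2 .
\end{equation}
The $X$-valued function $g=u^\star(z',\cdot)$ is holomorphic and bounded by $CB$ near the ball $\sum_j\alpha_j^a|z_j|\le n$. For large $M$ we have $\sum_j\alpha_j^a\le J/(a-1)\le n/2$. By Cauchy's estimate on complex lines, the homogeneous term of degree $m$ of $g$ is bounded by $CB2^{-m}$ on the cube. The Taylor polynomial $g_n$ of degree $n$ therefore satisfies
\begin{equation}\label{taylor}
\sup_{\bt''}\|g(\bt'')-g_n(\bt'')\|_X\le CB2^{-n}.
\end{equation}
For $|\nu|\le n$, the polydisc with radii $\nu_j\alpha_j^{-a}$ lies in the ball. So the $\nu$-th Taylor coefficient of $g$ has norm at most $CB\alpha^{a\nu}/\nu!$, where $\alpha^{a\nu}=\prod_j\alpha_j^{a\nu_j}$. These bounds are summable. By continuity in $\ell^1_a$, the polynomial $g_n$ equals its monomial series on the cube.

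Let $\Psi(\bt'')=\exp(\frac12\sum_j\gamma_j^2\theta_j^2)$ and write $\Psi g_n=\sum_\nu c_\nu\bt^\nu$. Since $\gamma_j\le\alpha_j^a$, comparison of coefficients gives
\begin{equation}\label{coef}
\|c_\nu\|_X\le CB\,\alpha^{a\nu}\prod_jh_{\nu_j},\qquad\text{where}\quad\sum_{m\ge0}h_mt^m=e^{t+t^2/2}.
\end{equation}
Here $h_0=h_1=1$, and Cauchy's estimate on $|t|=\sqrt m$ gives $h_m\le C^m/\sqrt{m!}$. Define
\[
R(z')=\Psi^{-1}\sum_\nu(\Pi_{t_\nu}c_\nu)\,\bt^\nu,\qquad t_\nu=M^{-k}\sqrt{\nu!}\,\gamma^{-\nu}.
\]
The functions $\Psi^{-1}\gamma^\nu\bt^\nu/\sqrt{\nu!}$ form a feature map of $G''$. Hence, by \eqref{smooth},
\begin{equation}\label{tailnorm}
M^{-2k}\|R(z')\|^2_{H^\sigma\otimes\mG''}\le\sum_\nu t_\nu^2\|\Pi_{t_\nu}c_\nu\|_{H^\sigma}^2\le C\sum_\nu t_\nu^{2\beta}\|c_\nu\|_X^2 .
\end{equation}

To estimate the error, set $w_{j,0}=w_{j,1}=1$ and $w_{j,m}=2^m\alpha_j^{-q}$ for $m\ge2$, and let $w_\nu=\prod_jw_{j,\nu_j}\ge1$. The functions $1$ and $t$ are orthogonal on $[-1,1]$. The Cauchy--Schwarz inequality thus gives
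\[
\Big\|\sum_md_mt^m\Big\|_{L^2}^2\le\Big((|d_0|^2+|d_1|^2)^{1/2}+\sum_{m\ge2}|d_m|\Big)^2\le(1+\alpha_j^q)\sum_mw_{j,m}|d_m|^2 .
\]
This is an inequality between positive semidefinite forms, so it is preserved by tensor products and extends to Hilbert-valued coefficients. Using $\Psi\ge1$, \eqref{products} and \eqref{smooth}, we get
\begin{equation}\label{tailerr}
\|g_n-R(z')\|^2_{L^2(d\bt'';H^2)}\le\omega_M\sum_\nu w_\nu t_\nu^{2\beta}\|c_\nu\|_X^2 .
\end{equation}
Now $t_\nu^{2\beta}=M^{-2r}(\nu!)^\beta\alpha^{-2r\nu}$, so \eqref{coef} gives
\[
\sum_\nu w_\nu t_\nu^{2\beta}\|c_\nu\|_X^2\le CB^2M^{-2r}\prod_j\sum_{m\ge0}w_{j,m}\alpha_j^{qm}(m!)^\beta h_m^2\le CB^2M^{-2r}\prod_j(1+C\alpha_j^q).
\]
The last step uses $w_{j,m}\alpha_j^{qm}\le2^m\alpha_j^q$ for $m\ge1$, and $\beta<1$. Together with \eqref{products}, \eqref{taylor}, \eqref{tailnorm} and \eqref{tailerr}, this proves
\begin{equation}\label{tail}
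\|u^\star(z',\cdot)-R(z')\|_{L^2(d\bt'';H^2)}+M^{-k}\|R(z')\|_{H^\sigma\otimes\mG''}\le B\omega_MM^{-r},
\end{equation}
uniformly in $z'$. In the same way, the triangle inequality and $a-r'>1$ give
\begin{equation}\label{tailsup}
\begin{aligned}
\sup_{\bt''}\|u^\star(z',\bt'')-R(z')(\bt'')\|_{C^2}&\le CB2^{-n}+C\sum_\nu t_\nu^{r'/k}\|c_\nu\|_X\\
&\le CBM^{-r'}\prod_j\big(1+C\alpha_j^{a-r'}\big)\le B\omega_MM^{-r'} .
\end{aligned}
\end{equation}
Each $c_\nu$ is continuous in $z'$, so $R$ is measurable.

\emph{Step 3: the coordinates $j\le J$.} Taylor series at the origin need not converge in these variables, and we use a complex Gaussian average instead. Put
\[
T=J^{a/2},\qquad\ell=\mathrm{diag}(\gamma_j^{-1})_{j\le J},\qquad \mathcal I=[-1,1]^J+\{\ell y:\ y\in\R^J,\ |y|\le T\}.
\]
Since $k\ge a$, we have $j^{-a}\gamma_j^{-1}\le J^{-a}$ for $j\le J$. For $z'=t+i\ell y$ with $t\in\mathcal I$ and $|y|\le T$, the sum in \eqref{head} is therefore at most $2J^{1/2-a}T=2J^{(1-a)/2}$. So \eqref{head} holds for large $M$.

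Let $Z,Z'$ be independent standard Gaussian vectors in $\R^J$, and let $\zeta=Z'+iZ$. Let $\mathcal A(\bt')$ be the event that $|Z|\le T$ and $\bt'+\ell Z'\in\mathcal I$. Define
\[
v(\cdot,\bt',\cdot)=\mathrm{Re}\,\EE\big[R(\bt'+\ell\zeta)\mathbf 1_{\mathcal A(\bt')}\big]
=\Big(\prod_{j\le J}\frac{\gamma_j}{\sqrt{2\pi}}\Big)\int_{\mathcal I}G'(\bt',t)\,\mathrm{Re}\,\EE\big[R(t+i\ell Z)\mathbf 1_{|Z|\le T}\big]\,dt .
\]
For every $t\in\R^J$, the restriction of $G'(\cdot,t)$ to the cube has norm at most one in $\mG'$. Moreover $\mathrm{vol}(\mathcal I)\prod_{j\le J}\gamma_j\le\prod_{j\le J}(2\gamma_j+2T)\le\omega_M$. The second formula and \eqref{tail} show that $v\in\mU_0$ and $M^{-k}\|v\|_\mU\le B\omega_MM^{-r}$.

Define $v_0$ by the first formula, with $R(z')$ replaced by $u^\star(z',\cdot)$. By Minkowski's inequality, \eqref{tail} and \eqref{tailsup}, the difference $v-v_0$ satisfies both asserted error bounds. The event $\mathcal B=\{|\zeta|\le T\}$ is contained in $\mathcal A(\bt')$. Both $\mathcal B$ and the law of $\zeta$ are invariant under $\zeta\mapsto e^{i\varphi}\zeta$. The mean value property of holomorphic functions therefore gives
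\[
\EE\big[u^\star(\bt'+\ell\zeta,\bt'')\mathbf 1_{\mathcal B}\big]=\PP(\mathcal B)\,u^\star(\bt).
\]
Since $\EE e^{|\zeta|^2/4}=2^J$, it follows that $\sup_{\bt}\|u^\star(\bt)-v_0(\bt)\|_X\le CB\,\PP(\mathcal B^c)\le CB\,2^Je^{-J^a/4}$. This decays faster than every power of $M$, which completes the proof.
\end{proof}

\subsection{Dimension-Independent Convergence Rates}\label{sec:rates}
We can now answer the question of \cite{BCHOS}.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:pde} and~\ref{ass:holo} hold, and let $k\ge a$ and $0<r<r^\star$. There is $M_0=M_0(\Omega,\kappa,k,L,a,s,\varrho,r)$ such that the following holds for $M\ge M_0$ and $\delta\in(0,1)$. With probability at least $1-\delta-1/M$, problem \eqref{opt} has a minimizer, and every minimizer satisfies
\[
\|u^\dagger-u^\star\|_{\mV}\le B\delta^{-1/2}M^{-r}
\qquad\text{and, if } r>\tfrac12,\qquad
\|u^\dagger-u^\star\|_{\mW}\le B\delta^{-1/2}M^{1/2-r}.
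\]
\end{theorem}

\begin{proof}
Choose $r_1\in(r,r^\star)$ and, if $r>1/2$, choose $r'\in(r-1/2,\,r_1-1/2)$. Take $v$ from Proposition~\ref{prop:approx} with the exponents $r_1$ and $r'$. Apply Theorem~\ref{thm:oracle} with $\eta<r_1-r$, and use $\omega_M=M^{o(1)}$.
\end{proof}

Taking $k$ larger than $a$ does not reduce the exponent, and $\mu\to0$ as $k\to\infty$. We can therefore remove both the dependence of the kernel on the problem and the excess of boundary points.

\begin{corollary}\label{cor:universal}
There are sequences $k_N$ and $M_N$, depending only on $\Omega$, such that \eqref{opt} uses at most $N$ points in total and has the following property. For every problem satisfying Assumptions~\ref{ass:pde} and~\ref{ass:holo} and every $r<r^\star$, with probability tending to one as $N\to\infty$,
\[
\|u^\dagger-u^\star\|_\mV\le N^{-r}\qquad\text{and, if } r>\tfrac12,\qquad\|u^\dagger-u^\star\|_\mW\le N^{1/2-r}.
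\]
\end{corollary}

\begin{proof}
The assumptions persist when $L$ is increased and $a,s,\varrho$ are decreased. So it suffices to consider admissible rational tuples $(L,a,s,\varrho,r)$, which we enumerate. For each integer $k\ge2$ fix a kernel $\kappa$ and put $M(N,k)=\lfloor(N/3)^{1/(1+\mu)}\rfloor$. Choose a strictly increasing sequence $N_k$ such that $M(N_k,k)\ge M_0$ for all those among the first $k$ tuples that have $a\le k$. Let $k_N=\max\{k:N_k\le N\}$ and $M_N=M(N,k_N)$. Then $M_N=N^{1-o(1)}$, and the total number of points is at most $N$. Apply Theorem~\ref{thm:main} with $\delta=1/\log N$ and a rational exponent between $r$ and $r^\star$.
\end{proof}

\begin{remark}[Finitely many parameters]
Suppose $\Theta=[-1,1]^p$ and restrict all sums and products to $j\le p$. The estimates above and in the appendices hold with the same constants, except that Lemma~\ref{lem:feasible} needs $p\ge2C_0M$. That lemma is used only for existence and for \eqref{key}. For arbitrary $p$, one may instead minimize $|\mP(u)-f|_M^2+M^{-2k}\|u\|_\mU^2$ under the boundary constraints, as in the relaxed formulation of \cite{CHOS}. Comparison with $v$ then gives \eqref{key} directly. Theorems~\ref{thm:oracle} and~\ref{thm:main} thus hold for this estimator with $M_0$ independent of $p$.
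\end{remark}

\begin{remark}[Multilevel rates]
The decay exponent is often smaller in stronger spatial norms. Suppose Assumption~\ref{ass:holo} holds for $(a_1,s_1)$, and also for $(a_0,0)$ with $a_0\ge a_1$. Cauchy's estimate bounds $\partial^\nu u^\star(\bt)$ in the two norms by $B|\nu|!\prod_j(Cj^{-a_i})^{\nu_j}$, $i=0,1$. Interpolating these bounds and summing the Taylor series gives the assumption for $((1-\lambda)a_0+\lambda a_1,\lambda s_1)$, $0<\lambda\le1$. Put $r_i=a_i-1/2$ and $t=s_1/d$. The best $\lambda$ yields the exponent $\min\{t,\ tr_0/(t+r_0-r_1)\}$. Rates of this form are obtained by multilevel polynomial methods, which assign a spatial resolution to each coefficient \cite{CDS,ZDS}. Here they result from one unstructured set of points.
\end{remark}

\begin{example}[Nonlinear Darcy flow continued]
In Example~\ref{ex:darcy}, let $s\ge1$ be an integer with $s+2>d/2$. Suppose that $f\in H^s(\Omega)$, $\psi_0\in C^{s+1}(\overline\Omega)$ and $\|\psi_j\|_{C^{s+1}}\le Cj^{-a}$, and that $\tau$ is real analytic. One may take $\tau(u)=1+\tanh(bu)$ with any $b>0$.

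Elliptic regularity gives $u^\star(\cdot,\bt)\in H^{2+s}$, which is a Banach algebra. Near each $(\bt,u^\star(\cdot,\bt))$, the map $(z,u)\mapsto-\Div(A(z)\nabla u)+\tau(u)-f$ is holomorphic from $\ell^1_a\times(H^{2+s}\cap H_0^1)$ to $H^s$. Its derivative in $u$ is invertible there because $\tau'\ge0$. As in \cite{CCS}, the holomorphic implicit function theorem and the compactness of $\Theta$ yield Assumption~\ref{ass:holo}.

After an affine change of parameters, the problem in \cite[Sec.~4.2]{BCHOS} has $d=1$, $\tau=0$, and $\|\psi_j\|_{C^{s+1}}\le C_sj^{-a}$ for every $s$. For any $k\ge a$, Theorem~\ref{thm:main} gives all uniform rates below $a-1$, as in \cite{CCDS}, and all mean square rates below $a-1/2$.
\end{example}

\section{Lower Bounds}\label{sec:lower}

\subsection{Failure of Fixed Gaussian Kernels}
Let $a>1$ and $\Omega=(0,1)$, and consider the Darcy problem
\begin{equation}\label{toy}
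-A(\bt)\,\partial_x^2u^\star=2,\qquad u^\star(0,\bt)=u^\star(1,\bt)=0,\qquad A(\bt)=1+\sum_jj^{-a}(1+\theta_j).
\end{equation}
Its solution is $u^\star=x(1-x)/A(\bt)$. Both assumptions hold, with $\varrho=1/2$ and every $s$. We keep the form \eqref{kernel} of the kernel but replace \eqref{scales} by other lengthscales.

\begin{theorem}\label{thm:fixed}
Let $u^\dagger$ solve \eqref{opt} for problem \eqref{toy}, with any set of boundary points. Let $r>0$ and $p_M=\PP(\|u^\dagger-u^\star\|_{L^2(\Upsilon)}\le M^{-r})$.
\begin{enumerate}[label=(\roman*)]
\item If $\gamma_j=t_Mj^{-k}$ with $k>1$ and $1\le t_M=o(\sqrt{\log M})$, then $p_M\to0$.
\item If $(\gamma_j)$ is any nonnegative square-summable sequence that does not depend on $M$, then $\liminf_Mp_M=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose $\bG$ is invertible, and let $\chi\in\mG$ be the minimum-norm interpolant of $1/A$ at the points $\bt_m$. Then $x(1-x)\chi(\bt)$ is feasible, so
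\begin{equation}\label{normup}
\|u^\dagger\|_\mU^2\le CM\|\bG^{-1}\| .
\end{equation}
The function $6\int_0^1u^\dagger\,dx$ has norm at most $C\|u^\dagger\|_\mU$ in $\mG$. By \eqref{legendre} and the product form of $G$, its coefficient against the Legendre polynomial $e_n(\theta_j)$ is at most $C\|u^\dagger\|_\mU\gamma_j^n/\sqrt{n!}$ in modulus. On the other hand, $6\int_0^1u^\star dx=1/A$, and $\partial_j^n(1/A)=(-1)^nn!\,j^{-an}A^{-n-1}$ has constant sign. By \eqref{legendre} and $(2n+1)!!\le3^nn!$, the corresponding coefficient of $1/A$ is at least $(c_0j^{-a})^n$ in modulus, where $c_0=1/(3\max A^2)$. Hence
\begin{equation}\label{obstruct}
6\|u^\dagger-u^\star\|_{L^2(\Upsilon)}\ge(c_0j^{-a})^n-C\|u^\dagger\|_\mU\frac{\gamma_j^n}{\sqrt{n!}}\qquad(j,n\ge1).
\end{equation}
Write $y=\log M$, and fix $\epsilon>0$ with $\epsilon\max\{a,\log(1/c_0)\}\le r/2$.

(i) The proof of \eqref{gram} applies to these lengthscales. So $\|u^\dagger\|_\mU\le CM^k$ with probability tending to one. Take $j=1$ and $n=\lfloor\epsilon y\rfloor$ in \eqref{obstruct}. The first term is at least $M^{-r/2}$. The second is at most $CM^k(et_M^2/n)^{n/2}$, which decays faster than every power of $M$. This proves (i).

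(ii) Suppose $\liminf p_M>0$. By \eqref{obstruct}, all $\gamma_j$ are positive. Let $(\gamma_j^*)$ be their decreasing rearrangement, and for $z\ge1$ put
\[
\Gamma(z)=\log_+\big(1/\gamma^*_{\lfloor e^z\rfloor}\big),\qquad H(z)=1+\Gamma(z)/z .
\]
The function $\Gamma$ is nondecreasing. We claim that, with probability tending to one,
\begin{equation}\label{normH}
\log\|u^\dagger\|_\mU\le CyH(4\log y).
\end{equation}
Let $b=\lceil y^2\rceil$ and $m=\lceil2y/\log y\rceil$, so that $mb\le y^4$ for large $M$. Divide the $mb$ coordinates with the largest $\gamma_j$ into $m$ blocks $S_1,\dots,S_m$ of size $b$. In the monomial feature expansion of $G$, keep only the products of one coordinate from each block. This gives
\[
\bG\succeq e^{-2m\Gamma(4\log y)}\Lambda W\Lambda,\qquad W_{il}=\prod_{h=1}^m\sum_{j\in S_h}\theta_{i,j}\theta_{l,j},
\]
where $\Lambda$ is diagonal with entries at least $\exp(-\frac12\sum_j\gamma_j^2)$. By Hoeffding's inequality, all $W_{ii}\ge(b/4)^m$ outside an event of probability $Mme^{-cb}\to0$. For $i\ne l$ we have $\EE W_{il}^2=(b/9)^m$. So the off-diagonal part of $W$ has Frobenius norm at most $\frac12(b/4)^m$ outside an event of probability $4M^2(2/b)^m\le4/M$. Thus $W\succeq I$ with probability tending to one, and \eqref{normH} follows from \eqref{normup}.

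For every large $M$, there is now an outcome on which \eqref{normH} holds and the error is at most $M^{-r}$. We apply \eqref{obstruct} twice to this outcome. The choice $j=1$, $n=\lfloor\epsilon y\rfloor$ gives $\log\|u^\dagger\|_\mU\ge\frac12\log n!-Cy\ge cy\log y$. The choice $n=1$ gives $\gamma_j\ge cM^{-r}/\|u^\dagger\|_\mU$ for all $j\le e^{\epsilon y}$, and so $\Gamma(\epsilon y)\le CyH(4\log y)$. We conclude that, for all large integers $M$,
\begin{equation}\label{twosides}
H(4\log y)\ge c\log y,\qquad H(\epsilon y)\le C_1H(4\log y).
\end{equation}

These two conditions are incompatible. Start from a large integer $M_1$ and write $z_i=4\log\log M_i$. Let $M_{i+1}$ be the largest integer with $z_{i+1}\le\epsilon\log M_i$. Then $z_{i+1}\ge\frac\epsilon2\log M_i=\frac\epsilon2e^{z_i/4}\ge z_i^2$. Since $\Gamma$ is nondecreasing, \eqref{twosides} gives $H(z_{i+1})\le2C_1H(z_i)$. Therefore
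\[
c\,z_1^{2^{i}}\le c\,z_{i+1}\le H(z_{i+1})\le(2C_1)^{i}H(z_1)\qquad\text{for all } i,
\]
which is a contradiction.
\end{proof}

The first condition in \eqref{twosides} says that the lengthscales must grow very quickly, or else the weak parameters regularize the interpolant too much to resolve $\theta_1$. The second says that they cannot grow that quickly, or else too few parameters are resolved. The choice \eqref{scales} avoids this conflict because it depends on $M$.

\subsection{Optimality of the Rates}
Sharp lower bounds for deterministic recovery of holomorphic functions are given in \cite{ADM1}. The solver considered here is randomized, so we record a version for randomized algorithms. It follows from standard average-case arguments.

\begin{proposition}\label{prop:lower}
Let $\mP=-\Delta$ and fix $a,s,\varrho,B$. There is $c>0$ such that the following holds for large $N$. For every algorithm that uses $N$ values of $f$, possibly adaptive and randomized, there is a solution satisfying Assumption~\ref{ass:holo} for which the $\mV$-error exceeds $cN^{-r^\star}/\log N$ with probability at least $1/4$. If $r^\star>1/2$, the same holds for the $\mW$-error with the bound $cN^{1/2-r^\star}/\log N$.
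\end{proposition}

\begin{proof}
We use two families of $2N$ functions. The first is $u_i=(2N)^{-a}\theta_i\varphi(\bx)$, with a fixed nonzero $\varphi\in C_c^\infty(\Omega)$. The second consists of disjointly supported bumps $u_i=h^{2+s}\varphi((\bx-\bx_i)/h)$ in $\Omega$, with $h\asymp N^{-1/d}$. Each family is orthogonal in $\mV$, with $\|u_i\|_\mV\asymp N^{-r-1/2}$ for $r=a-1/2$ and $r=s/d$ respectively. In both cases $\sum_i\xi_iu_i$ is bounded in $H^{2+s}$ on $\mO$ by $C|\xi|_\infty$.

Let $\xi\in\R^{2N}$ be standard Gaussian and $u_\xi=c(\log N)^{-1/2}\sum_i\xi_iu_i$. With probability tending to one, $|\xi|_\infty\le2\sqrt{\log 2N}$ and $u_\xi$ is admissible. Each value of $f$ is a linear functional of $\xi$. Given the data and the random seed, $\xi$ is therefore Gaussian, and its covariance is an orthogonal projection of rank at least $N$. Let $\xi'$ be a conditionally independent copy. With probability tending to one, $|\xi-\xi'|_2^2\ge N$, and hence
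\[
\|u_\xi-u_{\xi'}\|_\mV\ge cN^{-r}/\sqrt{\log N}.
\]
For the first family, $|\xi-\xi'|_1\ge|\xi-\xi'|_2^2/|\xi-\xi'|_\infty$ also gives $\|u_\xi-u_{\xi'}\|_\mW\ge cN^{1-a}/\log N$. Suppose an algorithm achieved a third of one of these distances with probability at least $3/4$ on each admissible problem. By Jensen's inequality its output would be that close to both $u_\xi$ and $u_{\xi'}$ with probability at least $9/16-o(1)$, which is impossible.

It remains to treat the $\mW$-error when $r^\star=s/d$. Take $4N$ bumps and let $u^\star=\pm c\sqrt N u_i$, with uniformly random sign and index. This function is admissible and has $\mW$-norm at least $cN^{1/2-s/d}$. With probability at least $3/4$ the algorithm never samples its support. It then fails for at least one of the two signs.
\end{proof}

\section{Conclusions}\label{sec:concl}
Kernel collocation at unstructured random points attains the optimal dimension-independent exponents for stable nonlinear elliptic PDEs with holomorphic parameter dependence. The kernel needs to know the order of the parameters, but not their decay rate or the spatial regularity of the solution. For Gaussian kernels the conclusion depends on shrinking the lengthscales as points are added, since every fixed choice loses all algebraic rates.

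The rates are optimal up to factors $N^{o(1)}$, and they count collocation points and not arithmetic operations. As in \cite{BCHOS}, they concern global minimizers, although the proof uses only the boundary constraints and \eqref{key}. We have not shown that Gauss--Newton iterations reach such a point for nonlinear equations, nor that the linear algebra can be done at near-linear cost when $p=\infty$.

\appendix

\section{An Agmon Inequality in Infinitely Many Variables}\label{app:agmon}
Let $e_n$ be the Legendre polynomials, orthonormal for the uniform probability measure on $[-1,1]$, so that $\|e_n\|_\infty^2=2n+1$. Let $g$ belong to the RKHS of $e^{-\gamma^2(t-t')^2/2}$ on $[-1,1]$, with norm $\|g\|$, and put $\hat g_n=\langle g,e_n\rangle_{L^2}$. Differentiating the kernel gives $|g^{(n)}|\le\sqrt{(2n-1)!!}\,\gamma^n\|g\|$. By Rodrigues' formula,
\begin{equation}\label{legendre}
\hat g_n=\frac{\sqrt{2n+1}}{(2n+1)!!}\int g^{(n)}\,d\pi_n,\qquad\text{and so}\qquad|\hat g_n|\le\frac{\gamma^n}{\sqrt{n!}}\|g\| .
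\end{equation}
Here $\pi_n$ is the probability measure with density proportional to $(1-t^2)^n$. The first identity holds for every smooth $g$.

\begin{proposition}\label{prop:agmon}
For the kernel \eqref{kernel}--\eqref{scales}, every $\vartheta\in(\frac1{2k},1)$ and every $w\in\mU$,
\[
\|w\|_\mW\le\omega_M\|w\|_\mV^{1-\vartheta}\|w\|_\mU^\vartheta,\qquad
\sup_{\partial\Upsilon}|w|\le\omega_M\|w\|_{L^2(\partial\Upsilon)}^{1-\vartheta}\|w\|_\mU^\vartheta .
\]
\end{proposition}

\begin{proof}
We begin with one variable. By \eqref{legendre}, the functionals $g\mapsto\hat g_0$ and $g\mapsto\hat g_1/\gamma$ have norm at most one. They are orthogonal, because the reflection $t\mapsto-t$ is an isometry of the RKHS that fixes the first and changes the sign of the second. Hence $\hat g_0^2+\gamma^{-2}\hat g_1^2\le\|g\|^2$.

Fix an even integer $m\ge2k$. Let $\tilde g$ be $g$ minus its first order Taylor polynomial at $0$. The operator $\mathcal L=-\partial_t(1-t^2)\partial_t$ is symmetric and satisfies $\mathcal Le_n=n(n+1)e_n$. Therefore
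\[
\sum_{n\ge2}n^{2m}\hat g_n^2\le\|\mathcal L^{m/2}\tilde g\|_{L^2}^2\le C\max_{2\le i\le m}\|g^{(i)}\|_\infty^2\le C(\gamma^4+\gamma^{2m})\|g\|^2 .
\]
Combining the two bounds gives
\begin{equation}\label{oned}
\hat g_0^2+\gamma^{-2}\sum_{n\ge1}n^{2m}\hat g_n^2\le\big(1+C\gamma^2+C\gamma^{2m-2}\big)\|g\|^2 .
\end{equation}

Now put $e_\nu=\prod_je_{\nu_j}(\theta_j)$ and $\lambda_\nu=\prod_{j:\nu_j\ge1}\gamma_j^2\nu_j^{-2m}$. Consider the Gram matrix in $\mG^*$ of the functionals $\lambda_\nu^{-1/2}\langle\cdot,e_\nu\rangle_{L^2}$, for $\nu$ supported in a finite set of coordinates. It is the tensor product of the univariate Gram matrices, multiplied by a scalar in $(0,1]$ from the remaining coordinates. The univariate matrices have norms bounded by the constants in \eqref{oned}, whose product is at most $\omega_M$ by \eqref{products}. Expanding in an orthonormal basis of $H^\sigma$, we find that the coefficients $w_\nu=\int_\Theta w(\cdot,\bt)e_\nu(\bt)\,d\bt$ satisfy
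\[
\sum_\nu\lambda_\nu^{-1}\|w_\nu\|_{H^\sigma}^2\le\omega_M\|w\|_\mU^2 .
\]
Since $m\vartheta\ge2k\vartheta>1$, we also have
\[
\sum_\nu\lambda_\nu^\vartheta\|e_\nu\|_\infty^2=\prod_j\Big(1+\gamma_j^{2\vartheta}\sum_{n\ge1}(2n+1)n^{-2m\vartheta}\Big)\le\omega_M .
\]
Because $\vartheta kd>d/2$, Sobolev embedding and interpolation give $\|h\|_{C^2}\le C\|h\|_{H^2}^{1-\vartheta}\|h\|_{H^\sigma}^\vartheta$. By H\"older's inequality,
\[
\sum_\nu\|w_\nu\|_{C^2}\|e_\nu\|_\infty\le C\Big(\sum_\nu\|w_\nu\|_{H^2}^2\Big)^{\frac{1-\vartheta}2}\Big(\sum_\nu\lambda_\nu^{-1}\|w_\nu\|_{H^\sigma}^2\Big)^{\frac\vartheta2}\Big(\sum_\nu\lambda_\nu^\vartheta\|e_\nu\|_\infty^2\Big)^{\frac12}.
\]
The Legendre series thus converges uniformly. It equals $w$ everywhere, since both are continuous in the product topology of $\Theta$. This proves the first inequality. The second follows in the same way from $\|h\|_{C(\partial\Omega)}\le C\|h\|_{L^2(\partial\Omega)}^{1-\vartheta}\|h\|_{H^\sigma(\Omega)}^\vartheta$, which holds because $\vartheta(\sigma-1/2)>(d-1)/2$.
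\end{proof}

\section{A Sampling Inequality for Lipschitz Nonlinearities}\label{app:sampling}
We use two results from learning theory. Below, $\epsilon_i$ and $\epsilon_{il}$ are independent random signs. The vector contraction inequality \cite{Mau} states that, for $L$-Lipschitz functions $\Phi_i:\R^Q\to\R$ and a countable set $F\subset(\R^Q)^n$,
\begin{equation}\label{maurer}
\EE\sup_{z\in F}\sum_i\epsilon_i\Phi_i(z_i)\le\sqrt2L\,\EE\sup_{z\in F}\sum_{i,l}\epsilon_{il}z_{il}.
\end{equation}
Next, let $\mathcal F$ be a countable class of measurable functions with $g^2\le b$, and put
\[
\mathfrak R_n=\sup_{\bs_1,\dots,\bs_n}\EE\sup_{g\in\mathcal F}\frac1n\Big|\sum_i\epsilon_ig(\bs_i)\Big| .
\]
Let $|g|_n$ be the root mean square of $g$ over $n\ge2$ independent samples from a probability measure. By \cite[Thm.~1]{SST} for the squared loss, with probability at least $1-\delta$,
\begin{equation}\label{sst}
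\|g\|_{L^2}^2\le2|g|_n^2+C\Big(\mathfrak R_n^2\log^3n+\frac{b\log(1/\delta)}n\Big)\qquad\text{for all } g\in\mathcal F,
\end{equation}
where $C$ is an absolute constant.

\begin{proposition}\label{prop:sampling}
Let $T(\bs)$ be linear maps from a separable Hilbert space to $\R^Q$, with $\|T(\bs)\|^2\le\mathcal N$ for all $\bs$. Let $\Phi(\bs,\cdot)$ be $L$-Lipschitz with $\Phi(\bs,0)=0$. Assume both are measurable in $\bs$, and put $g_h(\bs)=\Phi(\bs,T(\bs)h)$. For each $\rho>0$, with probability at least $1-n^{-2}$,
\[
\|g_h\|_{L^2}^2\le2|g_h|_n^2+CQL^2\rho^2\,\frac{\mathcal N\log^3n}n\qquad\text{for all }\|h\|\le\rho .
\]
\end{proposition}

\begin{proof}
The map $h\mapsto g_h$ is continuous in the uniform norm, so it suffices to consider a countable dense subset of the ball that contains $0$. We have $g_h^2\le L^2\mathcal N\rho^2$. Since $g_0=0$, removing the absolute value in $\mathfrak R_n$ costs at most a factor of two. By \eqref{maurer} and the Cauchy--Schwarz inequality,
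\[
n\mathfrak R_n\le2\sqrt2L\rho\sup_{\bs_1,\dots,\bs_n}\Big(\sum_i\|T(\bs_i)\|_{\rm HS}^2\Big)^{1/2}\le2\sqrt2L\rho\sqrt{nQ\mathcal N}.
\]
Now apply \eqref{sst} with $\delta=n^{-2}$.
\end{proof}

\end{document}
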